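\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\tw}{{\rm tw}}
\allowdisplaybreaks

\begin{document}
\title{The Lempel--Ziv Chain Rule at a Common Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav's chain rule for the Lempel--Ziv (LZ78) complexities of two finite
individual sequences uses different block lengths on its two sides. We ask how
accurate the rule can be made with one common block length, chosen to suit the
sequences. Consider sequences of length $n$ over fixed alphabets with at least
two letters, and block lengths between a very slowly growing threshold and
$n/\log n$. We prove that the worst-case error at the best block length is
$(1+o(1))\log\alpha/\log^*n$ bits per symbol, where $\alpha$ is the alphabet
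size of the conditioning sequence and $\log^*$ is the iterated logarithm. The
worst case occurs with either sign. More generally, we determine how the error
can depend on the block length $k$, among functions that start at zero and vary
slowly in $\log\log k$. Up to small terms, the only restriction is that the
absolute errors at exponentially separated block lengths add up to at most
$\log\alpha$.
\end{abstract}

\section{Introduction}

In the individual-sequence approach of Ziv and Lempel \cite{ZL78}, the
information content of a string is measured by counting the phrases of its
incremental parsing. Ziv \cite{Ziv85} supplied a conditional version of this
Lempel--Ziv (LZ) complexity. The two quantities now take the places of entropy
and conditional entropy in individual-sequence treatments of Slepian--Wolf
coding \cite{MSW}, successive refinement \cite{MSR} and channel coding
\cite{MFano}.

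In such problems one would like to know that compressing two sequences jointly
costs the same as compressing the first and then the second given the first.
Merhav established two statements of this kind, both for a parser that is
restarted every $k$ symbols. The first \cite{MSW} concerns infinite sequences
and the limit $k\to\infty$. The second \cite{MCR} concerns finite sequences. It
bounds the joint complexity from above by the two-stage complexity at a much
shorter block length, and from below by the two-stage complexity at a much
longer one.

Neither statement identifies a block length at which the two ways of
compressing a given finite pair agree. Suppose that we may inspect the pair and
then choose $k$ as we please. Is there always a good choice, and how good is
it? To be specific, let $D_k$ be the joint complexity, minus the complexity of
the first sequence, minus the conditional complexity of the second, all
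averaged over $k$-blocks. We call $D_k$ the {\em defect} of the chain rule.

We show that for fixed alphabets of sizes $\alpha,\beta\ge2$,
\begin{equation}\label{intro}
\max_{x^n,y^n}\ \min_{k_0\le k\le n/\log n}|D_k|
=(1+o(1))\frac{\log\alpha}{\log^*n}.
\end{equation}
Here $k_0$ is a slowly growing threshold, for example the one given by
$\log\log k_0=(\log^*n)^4$. Some threshold is needed, since all complexities
vanish at $k=1$. Thus a good common block length always exists, but the
guaranteed accuracy improves extremely slowly. For comparison, the chain rule
for Kolmogorov complexity has error $O(\log n/n)$ per symbol \cite{ZvL}.
Equation (\ref{intro}) remains true with $D_k$ or $-D_k$ in place of $|D_k|$.
Either method of compression can therefore beat the other by this margin at all
of these block lengths at once.

The upper bound in (\ref{intro}) comes from a refinement of the inequalities of
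\cite{MCR}. The main work lies in the lower bound, which requires control of the
parsings of one pair of sequences at all block lengths simultaneously. We prove
a general result of this kind: two slowly varying functions of $k$ that respect
the refined inequalities can be realized, up to a small error, as the marginal
complexity and as the difference between the joint and conditional
complexities.

The closest earlier construction is the ``one-bit catastrophe'' of Lagarde and
Perifel \cite{LP}, a compressible string whose compression ratio becomes bounded
away from zero when a letter is put in front of it. From that work we take the
idea that LZ78 can exploit a moderately repeated word when its phrases are
aligned, and can miss the repetition when they are not. In \cite{LP} the
alignment is controlled by adaptively inserted gadgets, for two prescribed
parsings. Our mechanism is different, since it must work for all block lengths,
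wherever the blocks begin.

The paper is organized as follows. Section \ref{sec:not} fixes notation and
recalls the definitions. Section \ref{sec:bounds} gives the inequalities that
every pair satisfies, and Section \ref{sec:real} constructs pairs with
prescribed complexities. Section \ref{sec:chain} draws the conclusions for the
chain rule and compares them with earlier results.

\section{Notation and Background}\label{sec:not}

\subsection{Notation}

The sequences $x^n$ and $y^n$ take values in finite alphabets $\calX$ and
$\calY$, of sizes $\alpha\ge2$ and $\beta\ge2$. Positions are numbered from
zero, and $x_V$ is the substring on an interval $V$ of positions. Logarithms
have base 2. Constants implied by $O(\cdot)$ depend only on $\alpha$ and
$\beta$. We put $\tw_0(t)=t$ and $\tw_{j+1}(t)=2^{\tw_j(t)}$, and $\log^*n$ is
the least $j$ with $\tw_j(1)\ge n$. A real function $f$ on $[2,\infty)$ is
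{\em $\delta$-slow} if
$$|f(k)-f(k')|\le\delta\,|\log\log k-\log\log k'|\qquad\mbox{for all }k,k'\ge2.$$

\subsection{Background}

The incremental parsing cuts a string from left to right. Each phrase is the
shortest string that is not yet a phrase, except that the last one may be
incomplete. We use two properties.
\begin{itemize}
\item[(P1)] The phrases are distinct, with the possible exception of the last.
\item[(P2)] Every nonempty proper prefix of a phrase is an earlier phrase.
\end{itemize}
Let $c$ be the number of phrases, including the last, of a string of length $k$
over $\gamma\ge2$ letters. By (P1), at most $\gamma^j$ phrases are shorter than
$j$. Hence
\begin{equation}\label{cbound}
c\le k/j+\gamma^j\qquad(j\ge1),
\end{equation}
and in particular $c=O(k/\log k)$.

The LZ complexity of $u\in\calX^k$ is $\rho(u)=(c\log c)/k$. For
$v\in\calY^k$, the joint complexity $\rho(u,v)$ is the LZ complexity of the
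string of pairs. If this string has $c$ phrases, of which $c_w$ have first
component $w$, then the conditional complexity \cite{Ziv85} is
$\rho(v|u)=\frac1k\sum_wc_w\log c_w$. We also define
\begin{equation}
\mu(u,v)=\rho(u,v)-\rho(v|u)=\frac1k\sum_wc_w\log\frac{c}{c_w}.
\end{equation}
All four quantities are nonnegative and $O(1)$. Since $c_w\le2\beta^{|w|}$,
\begin{equation}\label{condmax}
\rho(v|u)\le\log\beta+O(1/\log k).
\end{equation}

Cut $(x^n,y^n)$ into $\lfloor n/k\rfloor$ consecutive $k$-blocks $(u_i,v_i)$,
ignoring any remainder, and put
\begin{equation}
M_k=\frac kn\sum_i\rho(u_i),\qquad
C_k=\frac kn\sum_i\rho(v_i|u_i),\qquad
J_k=\frac kn\sum_i\rho(u_i,v_i).
\end{equation}
When $k$ divides $n$, these are the averages studied in \cite{MCR}. The marginal
complexity that an exact chain rule would predict, and the defect, are
\begin{equation}
\tM_k=J_k-C_k,\qquad D_k=\tM_k-M_k.
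\end{equation}

\section{Bounds Across Block Lengths}\label{sec:bounds}

\begin{theorem}\label{thm:conv}
For every pair $(x^n,y^n)$ and all integers $4\le q\le k\le n$,
\begin{equation}\label{order}
\max\{M_k,\tM_k\}\le\min\{M_q,\tM_q\}
+O\left(\frac1{\log q}+\frac q{\log k}\right).
\end{equation}
If the integers $4\le k_1<\dots<k_N\le n$ satisfy $k_{j+1}\ge2^{k_j^2}$, then
\begin{equation}\label{sumrule}
\sum_{j=1}^N|D_{k_j}|\le\log\alpha+O\left(\frac{\log\log k_1}{\log k_1}\right).
\end{equation}
\end{theorem}

The idea of comparing two widely separated block lengths is that of \cite{MCR}.
The additional point is that $\tM_k$, although it depends on $y^n$, behaves as a
compression ratio of $x^n$ alone. This is why $\beta$ is absent from the main
term of (\ref{sumrule}). The second step of the proof is a form of Ziv's
inequality \cite[Section 13.5]{CT}; see also \cite{Gan} for arbitrary parsings.

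\medskip\noindent{\em Proof of Theorem \ref{thm:conv}.}
For a constant string $v$ of length $k$ we have $0\le\rho(u)-\mu(u,v)\le2/k$.
Thus it suffices to compare averages of $\mu$, with arbitrary second arguments.

For $u\in\calX^q$, let ${\cal L}(u)=\min_vq\mu(u,v)$. By (P2), the words $w$
with $c_w>0$ form, with the empty word, a subtree of the $\alpha$-ary tree with
at most $c+1$ nodes. The tree and the counts can be described in $O(c)$ bits, so
there are $2^{O(q/\log q)}$ possible count functions $w\mapsto c_w$. Given the
counts, $u$ is determined by the order of the words, and the number of orders is
$c!/\prod_wc_w!\le2^{q\mu(u,v)}$. Therefore
$\sum_u2^{-{\cal L}(u)}\le2^{O(q/\log q)}$. Normalizing gives a distribution
$P_q$ on $\calX^q$ with
\begin{equation}\label{kraft}
0\le-\log P_q(u)\le{\cal L}(u)+O(q/\log q).
\end{equation}

Next define a distribution $P$ on nonempty words. Choose the length $j$ with
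probability $1/(j(j+1))$, and choose a uniform offset relative to a grid of
$q$-blocks. Fill the complete grid blocks independently according to $P_q$, and
fill the remaining positions, fewer than $2q$, uniformly. Consider the joint
parsing of a $k$-block $u$ of $x^n$ with any $v$. By Gibbs' inequality,
$k\mu(u,v)\le-\sum_wc_w\log P(w)$. Using for each phrase its actual offset in
$x^n$, and then the concavity of the logarithm, we get
\begin{equation}\label{ziv}
k\mu(u,v)\le-\sum_{u'}\log P_q(u')+O(cq)+2c\log(1+k/c),
\end{equation}
where $u'$ runs over the $q$-blocks of $x^n$ contained in $u$. The last two
terms are $O(k(q+\log\log k)/\log k)$. Sum over the $k$-blocks and apply
(\ref{kraft}). This proves (\ref{order}), because
$\log\log k/\log k=O(1/\log q+q/\log k)$.

The same argument with $q=1$ and $P_1$ uniform gives
\begin{equation}\label{mumax}
\mu(u,v)\le\log\alpha+O(\log\log k/\log k).
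\end{equation}
Finally, $|D_k|=\max\{M_k,\tM_k\}-\min\{M_k,\tM_k\}$. By (\ref{order}), the sum
in (\ref{sumrule}) telescopes to at most
$\max\{M_{k_1},\tM_{k_1}\}+O(\sum_j1/\log k_j)$. Now apply (\ref{mumax}).
\hfill$\Box$

\section{Sequences with Prescribed Complexities}\label{sec:real}

The next theorem shows that, for slowly varying functions, (\ref{order}) is
essentially the only restriction.

\begin{theorem}\label{thm:real}
Let $\delta>0$, and let $f,g:[2,\infty)\to[0,\log\alpha]$ be $\delta$-slow
functions with
\begin{equation}\label{adm}
\max\{f(k),g(k)\}\le\min\{f(q),g(q)\}\qquad\mbox{whenever }k\ge2^q.
\end{equation}
For every $n$ there is a pair $(x^n,y^n)$ such that
$$M_k=f(k)+O(\delta^{1/3}),\quad \tM_k=g(k)+O(\delta^{1/3}),\quad
C_k=\frac{\log\beta}{\log\alpha}\,g(k)+O(\delta^{1/3}),$$
simultaneously for all integers $k$ with $\log\log k\ge1/\delta$ and
$k\le n/\log n$.
\end{theorem}

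Condition (\ref{adm}) is necessary up to small terms, at least when
$\lceil\sqrt q\rceil$ and $k$ lie in the stated range. Indeed, (\ref{order})
applies to these two lengths, and a $\delta$-slow function changes by at most
$\delta$ between $\sqrt q$ and $q$. Note that $f$ need not be monotone. The
theorem thus also describes how the blockwise compression ratio of a single
sequence can fall and rise again as the blocks grow.

The rest of this section contains the proof. We first treat functions that take
only the values $0$ and $\log\alpha$, and then apply time sharing.

\subsection{The Basic Construction}

Let $Q$ be an integer that is sufficiently large in terms of $\alpha$ and
$\beta$, and put
$$\eta=2^{-Q},\qquad W=2^{10Q},\qquad\Lambda=W^{2Q}.$$
Let $m_0\ge\Lambda^{100}$ be a power of $W$. Let $m_i=\Lambda^im_0$ for
$0\le i\le I$, where $I\ge0$ satisfies
\begin{equation}\label{expo}
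m_I\le2^{m_0}.
\end{equation}
Set $m_{-1}=0$ and $m_{I+1}=\infty$. For a block length $k$ we always write
$m=\lceil\log k\rceil$. We say that $k$ (or $m$) {\em belongs to stage $i$},
$0\le i\le I+1$, if
$$m\ge\Lambda^{100}\qquad\mbox{and}\qquad Wm_{i-1}\le m\le m_i/W.$$
Each stage has a {\em type} $(a_i,b_i)\in\{0,1\}^2$. Stage $0$ has type $(1,1)$,
stage $I+1$ has type $(0,0)$, and the other types are arbitrary.

\begin{lemma}\label{lem:basic}
For every choice of the types and every $n$, there is a pair $(x^n,y^n)$ with
the following property. Whenever $k$ belongs to a stage $i$, all but at most
$\eta n/k$ of the $k$-blocks $(u,v)$ satisfy
$$\rho(u)=a_i\log\alpha+O(\eta),\qquad\rho(u,v)=b_i\log(\alpha\beta)+O(\eta).$$
\end{lemma}

The symbol at position $t$ will be read from a random table, at an address
obtained by {\em erasing} (setting to zero) some binary digits of $t$. Digit
number $j$ is the one with weight $2^j$.

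For $0\le i\le I$, write $\ell=m_i$ and $s=\eta\ell$. An {\em $i$-cell} is an
interval $[j\ell,(j+1)\ell)$. It has three {\em parts}: the {\em head}, the
{\em neck} and the {\em body}, at offsets $[0,s)$, $[s,2s)$ and $[2s,\ell)$.

For $1\le i\le I$, {\em field $i$} consists of the digits numbered
$m_{i-1},\dots,2m_{i-1}-1$. Fix three disjoint subfields $F_1,F_2,F_3$ of it,
each of $m_{i-1}/4$ digits. Put
$$e=10\log\ell,\qquad G=\ell^{1/2},\qquad R=\ell^{6/5}.$$
Then $e$ is an integer, $G$ and $R$ are powers of two, and $e+G\le m_{i-1}/4$.
Let $r\in[0,G)$ be the number formed by the lowest $\log G$ digits of $t$ in
$F_3$. By (\ref{expo}), $r$ is constant on each cell.

If $t$ lies in the head, neck or body of its $i$-cell, we erase the lowest
digits of $F_1$, $F_2$ or $F_3$, respectively. The table gives their number.
\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{$x$-address}&\multicolumn{3}{c}{$y$-address}\\
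$(a_i,b_i)$&head&neck&body&head&neck&body\\\hline
$(1,1)$&0&0&0&0&0&0\\
$(0,1)$&$e$&$e$&$e$&0&0&0\\
$(0,0)$&$e$&$e$&$e$&$e$&$e$&$e$\\
$(1,0)$&$e$&$e+r$&$\log R$&$e$&$e$&$e$
\end{tabular}
\end{center}
The two addresses of $t$ result from doing this in every field, and also erasing
all digits numbered $m_I$ or higher. Assign a uniform letter of $\calX$ to each
$x$-address and a uniform letter of $\calY$ to each $y$-address, all
independently. This defines random infinite sequences $x$ and $y$ of period
$2^{m_I}$.

Put $L=m_I$. The digits below $m_0$ are never erased, so by (\ref{expo}) either
address of $t$ determines $t\bmod L$.

\subsection{Repetitions}

In what follows, $z$ stands either for $x$, with $\gamma=\alpha$ and $r_z=r$, or
for $(x,y)$, with $\gamma=\alpha\beta$ and $r_z=0$. Fix $m$ in a stage $i\le I$.
Cells are now $i$-cells unless stated otherwise. Put
$$\Delta=\lceil m^{1/10}\rceil,\qquad
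\lambda_\pm=\lceil m/\log\gamma\rceil\pm\Delta.$$
The definitions give
\begin{equation}\label{sizes}
m^{-1/100}\le\eta,\qquad s\ge2^{9Q}m,\qquad\Delta\le\ell^{0.1},
\end{equation}
and for $i\ge1$ also $\ell\le m^{1.01}$ and $e<\Delta<G/2$.

A {\em sibling} of an interval inside a cell is a translate obtained by changing
only digits of field $i$. The interval counts as its own sibling, and for $i=0$
it has no other. A sibling is a {\em copy} if it has the same addresses in every
component of $z$. Within one part of a cell, a sibling has the same addresses
either at all positions or at none. The copies of a part form its {\em class}.
The logarithm of the class size is the $x$-entry of the table if $z=x$, and the
smaller of the two entries if $z=(x,y)$.

The {\em test windows} for $z$ are:
\begin{itemize}
\item[(T1)] all intervals of length $\lambda_+$ inside one part of a cell;
\item[(T2)] in type $(1,0)$, the offsets $[s-2G,3s/2)$ of each cell;
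\item[(T3)] in type $(1,0)$, the offsets $[3s/2,2s+h)$ of each cell, where
$h=\lceil(e+r_z)/\log\gamma\rceil+\Delta$.
\end{itemize}
Their lengths lie between $\lambda_+$ and $\ell/2$. A window (T2) or (T3) meets
two parts, which erase disjoint sets of digits, so it has no copy but itself. A
test window $V$ is {\em regular} if $z_{V+d}=z_V$ and $|d|\le2^m$ imply that
$V+d$ is a copy of $V$.

\begin{lemma}\label{lem:reg}
Each test window is irregular with probability $O(2^{-\Delta})$.
\end{lemma}

\noindent{\em Proof.} We use a union bound over the shifts $d\ne0$.

First let $d$ not be divisible by $L$. For either component of $z$, form the
multigraph with one edge for each $t\in V$, joining the addresses of $t$ and
$t+d$. Reduction modulo $L$ maps these edges to distinct arcs $t\to t+d$ in
$\mathbb Z_L$. A cycle among those arcs would require $V\bmod L$ to contain a
coset of a nontrivial subgroup, which is impossible since $|V|\le L/2$. Hence
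the multigraph is a forest, and $\Pr\{z_{V+d}=z_V\}=\gamma^{-|V|}$.

Now let $L$ divide $d$. The set $E$ of digits in which $t$ and $t+d$ differ is
the same for all $t\in V$. The events $z_t=z_{t+d}$ are independent, because
they involve different residues modulo $L$. If $E$ contains a digit that is
never erased, the probability is again $\gamma^{-|V|}$. This includes the case
where $E$ contains a digit numbered $m_i$ or higher. Indeed, $t$ and $t+d$ then
lie on opposite sides of a multiple of $2^{m_i}$, at distance at most
$2^{m_i-1}$ from each other. So they differ in digit $m_i-1$, which is never
erased. The shifts considered so far contribute at most
$2^{m+1}\gamma^{-\lambda_+}\le2^{1-\Delta}$.

For the remaining shifts, $E$ lies in fields $1,\dots,i$. There are at most
$4^{m_{i-1}}\le2^{2m/W}$ of them. Suppose that $E$ contains a digit of a field
$j<i$. As $|V|\ge4m_j$, complete $j$-cells cover at least half of $V$. The digit
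is erased in at most one part of each such cell. Thus both addresses differ at
$\eta|V|/2$ positions or more, and these shifts contribute at most
$2^{2m/W}2^{-\eta m/2}\le2^{-\Delta}$.

What is left are at most $2^{m/W}$ siblings. For (T1), a sibling that is not a
copy matches with probability at most $2^{-\lambda_+}$, which suffices. For (T2)
and (T3), a sibling whose neck is not a copy matches with probability at most
$2^{-s/2}$, which also suffices. The other $2^{e+r_z}-1$ siblings differ in
$F_2$, which is intact in the head and the body. Each matches with probability
$\gamma^{-2G}$ for (T2) and $\gamma^{-h}$ for (T3). Both are at most
$2^{-e-r_z-\Delta}$. \hfill$\Box$

\medskip
At most six test windows start at any position, counting both choices of $z$. By
Markov's inequality, the probability that more than $n2^{-\Delta/2}$ irregular
ones start in $[0,n)$ is $O(2^{-\Delta/2})$. The sum of these probabilities over
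$m\ge\Lambda^{100}$ is less than one. We fix a realization for which this event
occurs for no $m$. From now on, nothing is random.

Call a $k$-block {\em good} if at most $km^{-20}$ irregular test windows start
in it. In stage $I+1$, call every block good. At most
$m^{20}2^{-\Delta/2}n/k\le\eta n/k$ blocks are not good.

\subsection{Counting Phrases}

Fix a good block $B$, and let $c$ be the number of phrases of $z_B$. Put
$\chi=a_i$ if $z=x$, and $\chi=b_i$ if $z=(x,y)$. Lemma \ref{lem:basic} will
follow from
\begin{equation}\label{goal}
c=(\chi\log\gamma+O(\eta))\,k/m,
\end{equation}
since $\log c\le m$ always, and (\ref{goal}) with $\chi=1$ gives
$\log c=m-O(\log m)$.

Call a phrase {\em short} if its length is below $\lambda_-$. There are at most
$\gamma^{\lambda_-}=O(k2^{-\Delta})$ short phrases. By (\ref{cbound}) and
(\ref{sizes}), $c\le(\log\gamma+O(\eta))k/m$. So for $\chi=1$ only a lower bound
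is required.

\medskip\noindent{\em Case 1: $i=I+1$.} The period is at most $\sqrt k$, so
there are at most $\sqrt k$ different substrings of each length. By (P1),
$c\le m^2\sqrt k+k/m^2+1=O(\eta k/m)$.

\medskip\noindent{\em Case 2: $\chi=1$ and the type is not $(1,0)$.} All classes
are singletons. By (P2), a regular window cannot lie in a proper prefix of a
phrase. Hence each position of a phrase, apart from its last $\lambda_+$
positions, starts an interval of length $\lambda_+$ that is irregular or crosses
a boundary between parts. Thus
$$k\le c\lambda_++km^{-20}+3\lambda_+(k/\ell+1),$$
which gives (\ref{goal}).

\medskip
In the remaining cases $1\le i\le I$. Define the {\em core} as the union of the
intervals $[j4^{m_{i-1}},(j+1)4^{m_{i-1}})$ that lie in $B$ and avoid its last
phrase. These intervals have length at most $\sqrt k$, and by (P2) the last
phrase has length at most $\sqrt{2k}$. So the core consists of $K$ cells, where
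$K\ell=k-O(\sqrt k)$. It is closed under taking siblings, and the phrases that
meet it are distinct. Only cells of the core are counted below.

\medskip\noindent{\em Case 3: $\chi=0$ and the type is not $(1,0)$.} Each class
has $2^e=\ell^{10}$ members and at most $\ell^2$ different substrings. So at
most $3K\ell^{-8}$ phrases lie inside a single part of a cell. Every other
phrase crosses a boundary between parts or meets the complement of the core.
Therefore $c=O(K+\sqrt k)=O(\eta k/m)$.

\subsection{The Type $(1,0)$}

Here the pair must be compressible while $x$ alone is not. In both sequences,
each body has $R=\ell^{1.2}$ copies. We will see that the joint parser enters
almost all of them at nearly the same point, so that one phrase grows until it
covers the body. The parser of $x$ enters at a point that depends on $r$, and
its phrases never grow appreciably.

Number the positions of a body from zero. The {\em entry point} of a cell is the
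first position of its body at which a phrase starts. The cell is
{\em synchronized} if its entry point $p$ exists and
\begin{equation}\label{sync}
r_z/\log\gamma<p\le r_z/\log\gamma+2\Delta.
\end{equation}
Call a cell {\em regular} if all its test windows are regular. At most
$km^{-20}\le K\ell^{-10}$ cells are irregular.

\begin{lemma}\label{lem:sync}
For either choice of $z$, all but $O(K\ell^{-0.49})$ cells are synchronized.
\end{lemma}

\noindent{\em Proof.} We first show that phrases rarely end at the offsets
$[s-2G,s)$. For $s/2\le p<s$, let $A_p$ be the number of cells in which the
phrase containing offset $0$ ends at offset $p$. Let $A'_p$ count the regular
ones among them. Clearly $\sum_pA_p\le K$. We claim that
\begin{equation}\label{mono}
A'_p\le A_{p'}\qquad(s/2\le p'\le p).
\end{equation}
Take a cell counted by $A'_p$, with its phrase $\pi$. Delete the last $p-p'$
symbols of $\pi$. By (P2), the resulting word $\pi'$ is a phrase. It includes
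the content of the regular window at offsets $[0,\lambda_+)$. Hence, where
$\pi'$ is parsed, it covers offset $0$ of a cell whose head is a copy of the
given head, and it ends there at offset $p'$. That cell is counted by $A_{p'}$.
It determines $\pi$, which is $\pi'$ followed by the next $p-p'$ symbols of the
head. By (P1) the correspondence is injective, proving (\ref{mono}).

It follows that $A'_p\le4K/s$ for $p\ge s-2G$. A phrase that ends in the head
without containing offset $0$ lies inside the head. As in Case 3, there are at
most $K\ell^{-8}$ such phrases. Thus, after discarding
$$K\ell^{-10}+8GK/s+K\ell^{-8}=O(K\ell^{-0.49})$$
cells, we are left with regular cells in which no phrase ends in $[s-2G,s)$.

In such a cell, the phrase containing offset $s-2G$ also contains offset $s$. It
cannot contain offset $3s/2$, for then the window (T2) would lie in a proper
prefix and would have occurred earlier in $B$. Consequently, the phrase $\pi$
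that contains offset $3s/2$ starts in the neck. The same reasoning with (T3)
shows that $\pi$ contains at most $h$ symbols of the body.

Let $h_0=\lfloor r_z/\log\gamma\rfloor$. A class of necks has $2^{e+r_z}$
members, all with the same $r_z$. Within this class, at most
$\ell^2\gamma^{h_0}\le\ell^22^{r_z}$ different words start in the neck and
include at most $h_0$ symbols of the body. By (P1), $\pi$ is such a word in at
most a fraction $\ell^{-8}$ of the class. In the other remaining cells, the
entry point lies in $[h_0+1,h]$. This implies (\ref{sync}), because $e<\Delta$.
\hfill$\Box$

\medskip\noindent{\em Case 4: type $(1,0)$ and $z=(x,y)$.} Here $r_z=0$, so a
synchronized cell has one of $2\Delta$ entry points. Within a class of $R$
bodies, at most $2\Delta\ell\le2\ell^{1.1}$ different words start at one of
these points and end in the body. By (P1) and Lemma \ref{lem:sync}, exactly one
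phrase starts in the body in all but $O(K\ell^{-0.1})$ cells. Apart from short
phrases, $O(s/m)$ phrases start in a head or a neck, and $O(\ell/m)$ start in an
exceptional cell. Therefore
$$c=O\left(K+\frac{Ks}m+\frac{K\ell^{0.9}}m+k2^{-\Delta}+\sqrt k\right)
=O(\eta k/m).$$

\medskip\noindent{\em Case 5: type $(1,0)$ and $z=x$.} There are $K/R$ classes
of bodies. Keep a class if all its cells are regular, no short phrase starts in
them, and at most $\ell^{0.8}$ of them are unsynchronized. By Lemma
\ref{lem:sync}, the number of classes that are not kept is at most
$$K\ell^{-10}+O(k2^{-\Delta})+O(K\ell^{-1.29})=O(\ell^{-0.09}K/R).$$

Fix a kept class. Each value of $r$ occurs in it $R/G=\ell^{0.7}$ times. By
(\ref{sync}), a given entry point is compatible with $O(\Delta)$ values of $r$.
Thus any position is the entry point of $O(\ell^{0.8})$ cells of the class,
including the unsynchronized ones.

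Let $N_p$ be the total number of phrases that start at position $p$ in the
bodies of the class. If $\pi$ is one of them and $p+\lambda_+\le\ell-2s$, then
\begin{equation}\label{len}
|\pi|\le\lambda_++N_p.
\end{equation}
Indeed, every prefix of $\pi$ of length at least $\lambda_+$ is a phrase. By
regularity, each of these phrases starts at position $p$ of a body in the class.
Inequality (\ref{len}) also holds for every phrase that lies inside a body,
since it is trivial when $|\pi|<\lambda_+$.

A phrase counted by $N_p$ either starts at an entry point, or follows a phrase
that lies inside the body and ends at $p-1$. These preceding phrases are
distinct and the bodies are identical, so their lengths are distinct. If one of
them starts at $p'$, then $p'\le p-\lambda_-$, and by (\ref{len}) its length
lies in $[\lambda_-,\lambda_++N_{p'}]$. Hence
\begin{equation}\label{rec}
N_p\le O(\ell^{0.8})+2\Delta+1+\max_{p'\le p-\lambda_-}N_{p'},
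\end{equation}
where an empty maximum is zero. Iterating (\ref{rec}) at most
$\ell/\lambda_-+1$ times gives
$$N_p=O(\ell^{1.8}/m)=O(m^{0.82}).$$

By (\ref{len}), every phrase that starts at a position
$p\le\ell-2s-\lambda_+$ has length at most $(1+O(\eta))m/\log\alpha$. In a
synchronized cell the entry point is at most $G+2\Delta$. So at least
$(1-O(\eta))\ell\log\alpha/m$ phrases start in each synchronized cell of a kept
class. There are $(1-O(\ell^{-0.09}))K$ such cells, and (\ref{goal}) follows.
This completes the proof of Lemma \ref{lem:basic}. \hfill$\Box$

\subsection{Time Sharing}

\noindent{\em Proof of Theorem \ref{thm:real}.} All complexities are bounded, so
we may assume that $\delta$ is small. Take $Q=\lceil\delta^{-1/3}\rceil$. Since
$\log\Lambda=20Q^2$, every $k$ in the stated range has $m\ge\Lambda^{101}$. For
$1\le j\le Q$, define a threshold and a grid by
$$\theta_j=\frac{(j-1/2)\log\alpha}Q,\qquad
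{\cal G}_j=\{W^{2j}\Lambda^i:\ i\ge100\}.$$
Let $\tau_j(k)\in\{0,1\}^2$ be the pair of indicators of $f(k)>\theta_j$ and
$g(k)>\theta_j$.

We apply Lemma \ref{lem:basic} once for each $j$. Let $m_0$ be the first
$\nu\in{\cal G}_j$ with $\tau_j(2^\nu)\ne(1,1)$. If there is none, take any grid
point above $Wn$, so that all relevant $k$ belong to stage 0. Let $m_I$ be the
last grid point not exceeding $2^{m_0}$. For $1\le i\le I$, give stage $i$ the
type $\tau_j(2^{m_i})$.

If $k$ belongs to stage $i$ of this construction, then its type is
$\tau_j(2^\nu)$ for some $\nu\in[m/\Lambda,\Lambda m]$. For $1\le i\le I$, take
$\nu=m_i$. For $i=0$, take the last grid point not exceeding $m$. For $i=I+1$,
take the first grid point above $m$. It exceeds $2^{m_0}$, so (\ref{adm}) with
$q=2^{m_0}$ gives $\tau_j(2^\nu)=(0,0)$.

Between $k$ and $2^\nu$, the functions $f$ and $g$ change by at most
$\delta\log(2\Lambda)=O(1/Q)$. Also, $k$ fails to belong to a stage only if
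$\nu/W<m<W\nu$ for some $\nu\in{\cal G}_j$. The grids are disjoint sets of
powers of $W^2$, so this happens for at most one $j$. We conclude that, for all
but $O(1)$ values of $j$, the length $k$ belongs to a stage of type $\tau_j(k)$.

Cut $[0,n)$ into $Q$ nearly equal segments. On the $j$th segment, use the
symbols of the $j$th pair. The blocks that straddle segments, the remainder, and
the exceptional blocks of Lemma \ref{lem:basic} cover
$O(Qk+Q\eta n)=O(n/Q)$ positions. On any other block in a stage of type $(a,b)$,
Lemma \ref{lem:basic}, (\ref{condmax}) and (\ref{mumax}) give
$$\rho(u)=a\log\alpha+O(\eta),\quad\mu(u,v)=b\log\alpha+O(\eta),\quad
\rho(v|u)=b\log\beta+O(\eta).$$
Averaging, we obtain
$$M_k=\frac{\log\alpha}Q\,|\{j:\theta_j<f(k)\}|+O(1/Q)=f(k)+O(1/Q),$$
and likewise for $\tM_k$ and $C_k$. \hfill$\Box$

\section{The Chain Rule at a Common Block Length}\label{sec:chain}

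\subsection{The Possible Defects}

We first show that the sum rule (\ref{sumrule}) has a converse.

\begin{theorem}\label{thm:defect}
Let $\delta>0$, and let $\phi$ be a $\delta$-slow real function that vanishes
for $k\le2^{16}$. Suppose that $\sum_j|\phi(k_j)|\le\log\alpha$ for all finite
sequences of reals $k_j\ge2$ with $k_{j+1}\ge2^{k_j}$. Then for every $n$ there
is a pair $(x^n,y^n)$ with
$$D_k=\phi(k)+O(\delta^{1/3})$$
for all integers $k$ with $\log\log k\ge1/\delta$ and $k\le n/\log n$.
\end{theorem}

\noindent{\em Proof.} Regard all functions as functions of $\xi=\log\log k$.
The separation condition becomes $\xi_{j+1}\ge2^{\xi_j}$, and we call such a
sequence a {\em chain}. Let $H(\xi)$ be the supremum of
$\sum_{j=1}^N|\phi(\xi_j)|$ over $N\ge0$ and all chains
$\xi_1,\dots,\xi_N,\xi$. Then $H$ is nondecreasing, and
\begin{equation}\label{Hineq}
H(\xi)+|\phi(\xi)|\le H(\xi')\le\log\alpha\qquad\mbox{whenever }\xi'\ge2^\xi.
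\end{equation}

We claim that $H$ is $\delta$-slow. Let $0<t\le1$, and consider a chain
$\xi_1,\dots,\xi_N,\xi+t$. We may assume that all $\xi_j>4$, since other points
contribute nothing. Put $t_j=2^{j-N-1}t$. As
$2^{\xi_j}-2^{\xi_j-t_j}\ge8t_j\ge t_{j+1}$, the sequence
$\xi_1-t_1,\dots,\xi_N-t_N,\xi$ is also a chain. Its sum differs from the
original one by at most $\delta\sum_{j\le N}t_j\le\delta t$. Thus
$H(\xi+t)\le H(\xi)+\delta t$, as claimed.

Now put
$$f=\log\alpha-H-\max\{\phi,0\},\qquad g=\log\alpha-H-\max\{-\phi,0\}.$$
These functions are $2\delta$-slow, and $g-f=\phi$. By (\ref{Hineq}), they take
values in $[0,\log\alpha]$ and satisfy (\ref{adm}). Apply Theorem
\ref{thm:real}. \hfill$\Box$

\subsection{The Best Block Length}

For integers $k_0\le k_1\le n$, define
$$\Gamma=\max_{x^n,y^n}\ \min_{k_0\le k\le k_1}|D_k|,\qquad
\Gamma^\pm=\max_{x^n,y^n}\ \min_{k_0\le k\le k_1}(\pm D_k).$$

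\begin{theorem}\label{thm:best}
\begin{enumerate}
\item Let $k_0\ge4$ and $T\ge0$ be integers. If $k_1\le n/\log n$ and
\begin{equation}\label{range}
\tw_T(k_0^3)\le k_1\le\tw_{T+2}\big((\log k_0)^{1/3}\big),
\end{equation}
then each of $\Gamma$, $\Gamma^+$ and $\Gamma^-$ equals
$$\frac{\log\alpha}{T+1}+O\big((\log\log k_0)^{-1/3}\big).$$
\item Let $k_1=\lfloor n/\log n\rfloor$, and let $k_0=k_0(n)$ satisfy
$\log^*k_0=o(\log^*n)$ and $\log\log k_0/(\log^*n)^3\to\infty$. Then each of
$\Gamma$, $\Gamma^+$ and $\Gamma^-$ equals
$$(1+o(1))\frac{\log\alpha}{\log^*n}\qquad(n\to\infty).$$
\end{enumerate}
\end{theorem}

By the first part, for large $k_0$, guaranteeing a defect of at most $\epsilon$
requires a range of block lengths that spans a tower of about
$(\log\alpha)/\epsilon$ exponentials. The proof shows that trying $T+1$ fixed
block lengths is, in the worst case, essentially as good as trying all of them.

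\medskip\noindent{\em Proof of Theorem \ref{thm:best}.}
Clearly $\Gamma^\pm\le\Gamma$. For the upper bound, put $q_0=k_0$ and
$q_{j+1}=2^{q_j^2}$. By induction, $q_j^3\le\tw_j(k_0^3)$. So the left
inequality in (\ref{range}) places $q_0,\dots,q_T$ in $[k_0,k_1]$. Applying
(\ref{sumrule}) to these $T+1$ lengths gives the required bound on $\Gamma$.

For the lower bound we may assume that $k_0$ is large. Put $\xi_0=\log\log k_0$
and $\xi_1=\log\log k_1$. The right inequality in (\ref{range}) says that
$\xi_1\le\tw_{T+1}(\xi_0/3)$. As a function of $\xi=\log\log k$, let $\phi$
equal $\pm\log\alpha/(T+1)$ on $[\xi_0,\xi_1]$, vanish outside
$(\xi_0/2,\xi_1+\xi_0/2)$, and be linear on the two remaining intervals. A chain
of $T+2$ points that begins above $\xi_0/2$ ends above
$$\tw_{T+1}(\xi_0/2)\ge\tw_{T+1}(\xi_0/3)+\xi_0/2\ge\xi_1+\xi_0/2.$$
Hence $\phi$ is nonzero at no more than $T+1$ points of any chain. Theorem
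\ref{thm:defect} applies with $\delta=2\log\alpha/\xi_0$ and gives the lower
bound on $\Gamma^\pm$.

For the second part, let $T$ be the largest integer with
$\tw_T(k_0^3)\le k_1$. Then $T=\log^*n-\log^*k_0+O(1)$. The upper bound just
proved applies with $T$. The lower bound applies with $T+1$, since for large $n$
$$k_1<\tw_{T+1}(k_0^3)\le\tw_{T+3}\big((\log k_0)^{1/3}\big).$$
The error terms are $o(1/\log^*n)$ by assumption. \hfill$\Box$

\subsection{Comparison with Earlier Results}

The chain rule of \cite{MSW} is an identity between limits and carries no rate.
Theorem \ref{thm:best} gives the best uniform rate for finite sequences, in the
stated range, even when the block length is adapted to the data. The chain rule
of \cite{MCR} uses different block lengths on its two sides. The case $T=0$
shows how much can be lost otherwise. With the negative sign, the proof produces
$f=\log\alpha$ and $g=0$ on $[k_0,k_1]$. So, as $k_0\to\infty$, a single pair
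satisfies
$$J_k=o(1)\quad\mbox{and}\quad M_k=\log\alpha-o(1)\qquad\mbox{for all }
k_0\le k\le2^{2^{(\log k_0)^{1/3}}},$$
provided that $n/\log n$ exceeds the upper limit. Throughout this range, LZ78
compresses the pair almost completely, and achieves essentially no compression
of its first component.

Finally, the telescoping argument behind (\ref{sumrule}) is of the kind used for
Szemer\'edi's regularity lemma and in Tao's entropy decrement argument
\cite{Tao}. For the regularity lemma, Gowers \cite{Gow} proved that a tower-type
bound cannot be avoided. Theorem \ref{thm:best} is the corresponding statement
for the LZ chain rule, with the height of the tower determined asymptotically.
We have not optimized the exponent $1/3$ in the error terms, and we have not
characterized the behavior of $D_k$ on scales finer than $\log\log k$.

\end{document}
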